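# The Power of SigClust Using First Absolute Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the power of SigClust, a test that uses the 2-means objective to decide whether a sample contains more than one cluster. Chakravarti, Balakrishnan and Wasserman (2019) proved that the test is consistent against a symmetric mixture of two Gaussians when the noise variance is small, and inconsistent when it is large. We give a short proof of this theorem that requires no limiting distributions. The population problem is solved by checking the sign of one derivative, and inconsistency follows by shrinking a few observations toward the origin. The proof locates the exact threshold between the two regimes and shows that the test is inconsistent at the threshold, as those authors conjectured. We then extend the result to ordinary 2-means and to bootstrap critical values.

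## 1 Introduction

A clustering algorithm returns clusters whether or not the population has any, so it is useful to attach a significance test to a proposed split. SigClust (Liu et al. 2008) compares the 2-means objective of the data with the values it would take under a single Gaussian with the same covariance.

Chakravarti, Balakrishnan and Wasserman (2019), henceforth CBW, showed that this comparison can fail even with unlimited data. Their main result on SigClust, Theorem 4, concerns two Gaussian clusters separated along the first coordinate. The power tends to one if the second coordinate has small variance, and stays away from one if that variance is large. This result motivates their tests of relative fit, which we do not discuss.

Their proof takes up most of three appendices. It classifies the stationary separating hyperplanes and compares them using high-order Taylor bounds. It then verifies that several Hessians are positive definite, adapts the central limit theorems of Pollard (1982) and Bock (1985), and computes limiting variances under both hypotheses.

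In this paper we replace these steps with two observations.

1. Symmetric 2-means maximizes the first absolute moment of a projection. For the mixture, the square of this moment lies below a diagonal quadratic form, with equality on the axes. The optimum can therefore be read off.
2. In the high-variance regime, halving each observation with probability of order $n^{-1/2}$ makes the test accept at least half the time. The likelihood ratio of this perturbation has a bounded second moment, so the test also accepts the original data with probability bounded away from zero.

Beyond elementary probability, we use only the standard symmetrization and contraction inequalities.

### 1.1 Related Work

The closest work is CBW, whose geometric analysis extends that of Qiu (2010). The model and the constant $\kappa$ below are theirs, and we know of no other proof of their theorem. Huang et al. (2015) computed the population value of the SigClust statistic for a Gaussian. Patel et al. (2023) give guarantees for SigClust under sub-Gaussian mixtures.

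Maximizing the first absolute moment of a projection is known as $L_1$ principal component analysis (Kwak 2008). Tests of normality based on this moment go back to Geary (1935), and Verzelen and Arias-Castro (2017) use it to detect symmetric Gaussian mixtures. Rademacher bounds for the $k$-means objective are standard; see Biau et al. (2008). Our change of measure is the second-moment form of Le Cam's argument (Tsybakov 2009, Chapter 2). The use of a small perturbation to rule out concentration is in the spirit of Chatterjee (2019).

The symmetry of optimal centers in one dimension is studied under the name *principal points*. Tarpey (1994) treats strongly unimodal laws, and Yamamoto and Shinozaki (2000) treat location mixtures. Lemma 3, which is needed only for our extensions, is a result of this type. We include a proof but do not claim the statement as new.

### 1.2 Outline

Section 2 states and proves the power theorem, using two short lemmas that are proved in Appendix A. These two parts form the complete proof. Section 3 treats variants of the test, with proofs in Appendix B. Section 4 concludes.

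### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. A law $Q$ on $\mathbb R^d$ has mean $\mu_Q$ and covariance $\Sigma_Q$. An i.i.d. sample $X_1,\dots,X_n$ from $Q$ has joint law $Q^n$, empirical law $\widehat Q$, mean $\overline X$ and covariance $\widehat\Sigma$. Let

$$
\mathcal Q_L=\{Q:\ \mathbb E_Q\|X\|^4\le L,\ \operatorname{tr}\Sigma_Q\ge 1/L\}.
$$

We say that $Y_n=O_p(n^{-1/2})$ *uniformly* over a family of laws if, for each $\eta>0$, there are $K$ and $n_0$ such that $Q^n(|Y_n|>K/\sqrt n)\le\eta$ for all $n\ge n_0$ and all $Q$ in the family.

## 2 Setup and the Power of SigClust

The data are an i.i.d. sample from

$$
P=\tfrac12N(-\theta,D)+\tfrac12N(\theta,D),\qquad \theta=(a/2,0,\dots,0),\qquad D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2).
$$

The dimension $d\ge2$ and the parameters $a,\sigma_1,\dots,\sigma_d>0$ are fixed. We label the coordinates so that $\sigma_2=\max_{j\ge2}\sigma_j$. CBW also assume that $\sigma_1,\sigma_2>\sigma_j$ for $j\ge3$, which we do not need. Define

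$$
\nu^2=\sigma_1^2+\frac{a^2}4,\qquad \Sigma=\Sigma_P=\operatorname{diag}(\nu^2,\sigma_2^2,\dots,\sigma_d^2),\qquad s^2=\operatorname{tr}\Sigma,
$$

$$
\kappa=\mathbb E\Big|\frac a2+\sigma_1Z\Big|=\sqrt{\frac2\pi}\,\sigma_1e^{-a^2/(8\sigma_1^2)}+\frac a2\,\mathbb P\Big(|Z|<\frac a{2\sigma_1}\Big).
$$

### 2.1 The Statistic

The theorem of CBW concerns 2-means with symmetric centers $\pm t$. The statistic is

$$
T_n=\frac{\min_{t\in\mathbb R^d}\sum_{i=1}^n\min\{\|X_i-t\|^2,\|X_i+t\|^2\}}{\sum_{i=1}^n\|X_i-\overline X\|^2}.
$$

Small values indicate clustering. Given a level $\alpha\in(0,1)$ and a critical value $t_{\alpha,n}$, we therefore set, as in Appendix D of CBW,

$$
\mathrm{Power}_n(a)=P^n(T_n\le t_{\alpha,n}).
$$

Write $t=rb$ with $r\ge0$ and $\|b\|=1$. Then

$$
\min\{\|x-t\|^2,\|x+t\|^2\}=\|x\|^2-2r|b^Tx|+r^2. \tag{1}
$$

Averaging over $x$ and minimizing over $r$ and $b$ shows that $T_n=T(\widehat Q)$, where

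$$
T(Q)=\frac{\mathbb E_Q\|X\|^2-M(Q)^2}{\operatorname{tr}\Sigma_Q},\qquad M(Q)=\max_{\|b\|=1}\mathbb E_Q|b^TX|.
$$

For a law with mean zero, $T(Q)=1-M(Q)^2/\operatorname{tr}\Sigma_Q$.

### 2.2 The Critical Value under the Null

We need only the order of the sampling error.

**Lemma 1.** *For every $L$, we have $T_n-T(Q)=O_p(n^{-1/2})$ uniformly over $Q\in\mathcal Q_L$.*

The null distribution is the Gaussian $P_0=N(0,\Sigma)$ with the same mean and covariance as $P$. Under $P_0$ we have $(\mathbb E|b^TX|)^2=\frac2\pi b^T\Sigma b$, so

$$
t_0:=T(P_0)=1-\frac2\pi\,\frac{\max\{\nu^2,\sigma_2^2\}}{s^2}. \tag{2}
$$

We allow any sequence of critical values such that

$$
t_{\alpha,n}=t_0+O(n^{-1/2}). \tag{3}
$$

The cutoff used by CBW (Appendix D.1) is $t_0$ plus a constant multiple of $n^{-1/2}$, so it satisfies (3). The exact $\alpha$-quantile of $T_n$ under $P_0$ also satisfies (3), by Lemma 1 with $\eta<\min\{\alpha,1-\alpha\}$.

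### 2.3 Geometry of 2-means under the Alternative

The geometry rests on one fact from calculus.

**Lemma 2.** *For $m\ne0$, the function*

$$
\Delta_m(v)=\big(\mathbb E|m+\sqrt v\,Z|\big)^2-\frac2\pi(m^2+v),\qquad v>0,
$$

*is strictly decreasing and positive.*

**Theorem 1.** *Let $X\sim P$. For every unit vector $b$,*

$$
\big(\mathbb E|b^TX|\big)^2\le\kappa^2b_1^2+\frac2\pi\sum_{j\ge2}\sigma_j^2b_j^2, \tag{4}
$$

*with equality at the coordinate vectors. Hence $M(P)^2=\max\{\kappa^2,\frac2\pi\sigma_2^2\}$. Moreover, $\kappa^2>\frac2\pi\nu^2$.*

**Remark:** If $\sigma_2^2<\frac\pi2\kappa^2$, then (4) shows that the unique optimal separating hyperplane is $\{x_1=0\}$. If $\sigma_2^2>\frac\pi2\kappa^2$ and $\sigma_2>\sigma_j$ for $j\ge3$, it is $\{x_2=0\}$. This contains Theorem 3 of CBW.

*Proof.* If $b_1=0$, then $b^TX$ is a centered Gaussian and (4) is an equality. Otherwise, put $m=ab_1/2$, $v_1=\sigma_1^2b_1^2$ and $v=b^TDb\ge v_1$. By the symmetry of $Z$,

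$$
\mathbb E|b^TX|=\mathbb E|m+\sqrt v\,Z|\qquad\text{and}\qquad \kappa|b_1|=\mathbb E|m+\sqrt{v_1}\,Z|.
$$

Thus (4) is the inequality $\Delta_m(v)\le\Delta_m(v_1)$, which is an equality when $b_1=\pm1$. The last claim is $\Delta_{a/2}(\sigma_1^2)>0$. $\square$

### 2.4 Power

We can now state the main result.

**Theorem 2.** *Suppose that the sample is drawn from $P$ and that the critical values satisfy (3).*

1. ***Consistent:*** *If $\sigma_2^2<\frac\pi2\kappa^2$, then $\mathrm{Power}_n(a)\to1$.*
2. ***Inconsistent:*** *If $\sigma_2^2\ge\frac\pi2\kappa^2$, then $\limsup_{n\to\infty}\mathrm{Power}_n(a)<1$.*

**Remarks:**

1. Theorem 4 of CBW asserts consistency when $\sigma_2^2<\nu^2$, and inconsistency when
$$
\sigma_2^2>\max\Bigg\{\frac{2\sigma_1^4+\frac{a^4}{16}+\frac{a^2}2\sqrt{\sigma_1^4+\frac{a^4}{64}}}{2\sigma_1^2},\ \frac\pi2\kappa^2\Bigg\}.
$$
Since $\nu^2<\frac\pi2\kappa^2$ by Theorem 1, both assertions follow from Theorem 2.

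2. For large $a$, their conditions leave open the values of $\sigma_2^2$ between roughly $a^2/4$ and $a^4/(16\sigma_1^2)$. Theorem 2 closes this gap. It also covers the case $\sigma_2^2=\frac\pi2\kappa^2$, where they conjectured inconsistency in Remark 5 after their theorem.

*Proof.* **Consistency.** If $\sigma_2^2<\frac\pi2\kappa^2$, Theorem 1 gives $M(P)^2=\kappa^2>\frac2\pi\max\{\nu^2,\sigma_2^2\}$, so $T(P)<t_0$ by (2). Since $T_n\to T(P)$ in probability and $t_{\alpha,n}\to t_0$, the power tends to one.

**Inconsistency.** Now $\sigma_2^2\ge\frac\pi2\kappa^2>\nu^2$, so Theorem 1 and (2) give $T(P)=t_0$. Let $A_n=\{T_n>t_{\alpha,n}\}$ be the event that the test accepts.

*Step 1: Shrinking a few observations makes the test accept.* For $0\le\varepsilon\le\frac12$, let $R$ equal $\frac12$ with probability $\varepsilon$ and $1$ otherwise, independently of $X\sim P$. Let $Q_\varepsilon$ be the law of $RX$. Passing from $P$ to $Q_\varepsilon$ multiplies $M$ by $\mathbb ER$ and the covariance by $\mathbb E[R^2]$. Since $\operatorname{Var}R=\varepsilon(1-\varepsilon)/4\ge\varepsilon/8$ and $\mathbb E[R^2]\le1$,

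$$
T(Q_\varepsilon)=t_0+(1-t_0)\frac{\operatorname{Var}R}{\mathbb E[R^2]}\ \ge\ t_0+\gamma\varepsilon, \tag{5}
$$

where $\gamma=(1-t_0)/8>0$. The laws $Q_\varepsilon$ all lie in one class $\mathcal Q_L$. By Lemma 1 and (3), there is $K>0$ such that, for all large $n$ and all $\varepsilon\in[0,\frac12]$,

$$
Q_\varepsilon^n\Big(T_n-t_{\alpha,n}\ge\gamma\varepsilon-K/\sqrt n\Big)\ge\frac12.
$$

Choosing $\varepsilon=2K/(\gamma\sqrt n)$ gives $Q_\varepsilon^n(A_n)\ge\frac12$ for all large $n$.

*Step 2: Returning to $P$.* The density of $P$ is $p(x)\propto e^{-x^TD^{-1}x/2}\cosh(\beta x_1)$, where $\beta=a/(2\sigma_1^2)$. Hence $dQ_\varepsilon/dP=1+\varepsilon(\rho-1)$, where

$$
\rho(x)=\frac{2^dp(2x)}{p(x)}=2^de^{-3x^TD^{-1}x/2}\,\frac{\cosh(2\beta x_1)}{\cosh(\beta x_1)}.
$$

The function $\rho$ has mean one under $P$ and is bounded, so $V=\operatorname{Var}_P\rho<\infty$. By the Cauchy–Schwarz inequality and independence,

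$$
\frac14\le Q_\varepsilon^n(A_n)^2\le P^n(A_n)\,(1+\varepsilon^2V)^n\le P^n(A_n)\,e^{4K^2V/\gamma^2}.
$$

Therefore $\mathrm{Power}_n(a)\le1-\frac14e^{-4K^2V/\gamma^2}$ for all large $n$. $\square$

## 3 Variants of the Test

In practice the two centers are unrestricted, and the statistic is

$$
\widetilde T_n=\frac{\min_{t_1,t_2\in\mathbb R^d}\sum_{i=1}^n\min\{\|X_i-t_1\|^2,\|X_i-t_2\|^2\}}{\sum_{i=1}^n\|X_i-\overline X\|^2}.
$$

CBW conjectured in their Section 2.3 that removing the symmetry constraint leaves the optimal population split unchanged. The null distribution is also estimated in practice. The *bootstrap critical value* is the $\alpha$-quantile of the statistic for a sample of size $n$ from $N(\overline X,\widehat\Sigma)$. Neither change moves the threshold.

**Theorem 3.**

1. *Every optimal pair of population 2-means centers for $P$ is symmetric about the origin.*
2. *The conclusions of Theorem 2 hold for both $T_n$ and $\widetilde T_n$. The critical value may be any sequence satisfying (3), the exact $\alpha$-quantile under $P_0$, or the bootstrap critical value.*

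## 4 Conclusion

We showed that SigClust is consistent against the symmetric two-component mixture exactly when $\sigma_2^2<\frac\pi2\kappa^2$. The proof uses a monotonicity property of the folded normal mean, a bound on the order of the sampling error, and a change of measure. It does not require a unique optimal split, which is why it applies at the threshold. It does not compute the limiting value of the power in the inconsistent regime, and it leaves open the case of growing dimension.

## Appendix A: Proofs of the Lemmas Supporting Theorem 2

### A.1 Proof of Lemma 1

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the sample. We use two standard inequalities.

- *Symmetrization* (van der Vaart and Wellner 1996, Lemma 2.3.1). For a class of integrable functions $f$,
$$\mathbb E\sup_f\Big|\sum_i\big(f(X_i)-\mathbb Ef(X)\big)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\xi_if(X_i)\Big|.$$
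- *Contraction* (Ledoux and Talagrand 1991, Theorem 4.12). For a bounded set $S\subset\mathbb R^n$,
$$\mathbb E\sup_{y\in S}\Big|\sum_i\xi_i|y_i|\Big|\le2\,\mathbb E\sup_{y\in S}\Big|\sum_i\xi_iy_i\Big|.$$

Together they give

$$
\mathbb E\sup_{\|b\|=1}\Big|\frac1n\sum_i|b^TX_i|-\mathbb E_Q|b^TX|\Big|\le4\,\mathbb E\Big\|\frac1n\sum_i\xi_iX_i\Big\|\le4\sqrt{\frac{\mathbb E_Q\|X\|^2}n}. \tag{6}
$$

So $M(\widehat Q)-M(Q)=O_p(n^{-1/2})$ uniformly over $\mathcal Q_L$. Chebyshev's inequality gives the same uniform rate for the errors of $\overline X$ and $\frac1n\sum_i\|X_i\|^2$. Finally, $T(Q)=(w-M^2)/(w-\|\mu\|^2)$, where $w=\mathbb E_Q\|X\|^2$, $M=M(Q)$ and $\mu=\mu_Q$. This function of $(w,M,\mu)$ is Lipschitz on bounded sets where its denominator is at least $1/(2L)$. $\square$

### A.2 Proof of Lemma 2

Let $g(u)=\mathbb E|u+Z|=2\phi(u)+u(2\Phi(u)-1)$. This function is even, with $g'=2\Phi-1$ and $g''=2\phi$. In particular $g''\le g''(0)=g(0)=\sqrt{2/\pi}$, so for $u\ne0$,

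$$
g(u)\le\sqrt{\frac2\pi}\Big(1+\frac{u^2}2\Big)<\sqrt{\frac2\pi}\,e^{u^2/2}=\frac1{\pi\phi(u)}.
$$

With $u=m/\sqrt v$ we have $\Delta_m(v)=v\,g(u)^2-\frac2\pi(m^2+v)$. Therefore

$$
\Delta_m'(v)=g(u)\big(g(u)-ug'(u)\big)-\frac2\pi=2g(u)\phi(u)-\frac2\pi<0.
$$

As $v\to\infty$, we have $u\to0$ and $g(u)^2=\frac2\pi(1+u^2)+O(u^4)$, so $\Delta_m(v)=O(1/v)$. A function that decreases strictly to zero is positive. $\square$

## Appendix B: Proof of Theorem 3

Write a pair of centers as $\mu_Q+z\pm rb$, where $r\ge0$, $\|b\|=1$ and $c:=b^Tz\ge0$. By (1), its expected loss is

$$
\operatorname{tr}\Sigma_Q+\|z\|^2-2rG_Q(b,c)+r^2,\qquad G_Q(b,c)=\mathbb E_Q|b^T(X-\mu_Q)-c|.
$$

For given $b$ and $c$, the unique minimizer is $z=cb$, $r=G_Q(b,c)$. Hence $\widetilde T_n=\widetilde T(\widehat Q)$, where

$$
\widetilde T(Q)=1-\frac{B(Q)}{\operatorname{tr}\Sigma_Q},\qquad B(Q)=\sup_{\|b\|=1,\ c\ge0}\big\{G_Q(b,c)^2-c^2\big\}. \tag{7}
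$$

We use two lemmas, proved in B.1 and B.2.

**Lemma 3.** *Let $U\sim\frac12N(-m,v)+\frac12N(m,v)$, with $m\in\mathbb R$ and $v>0$. Then $(\mathbb E|U-c|)^2<(\mathbb E|U|)^2+c^2$ for every $c>0$.*

**Lemma 4.** *For every $L$ there is $C$ such that, for all $Q\in\mathcal Q_L$, the supremum in (7) may be restricted to $c\le C$. Moreover, $\widetilde T_n-\widetilde T(Q)=O_p(n^{-1/2})$ uniformly over $\mathcal Q_L$.*

**Part 1.** Lemma 3 applies to every projection of $P$. So the optimum in (7) requires $c=0$, and hence $z=0$. This proves part 1 and shows that $\widetilde T(P)=T(P)$. Similarly, the case $m=0$ gives

$$
\widetilde T\big(N(\mu,\Lambda)\big)=1-\frac2\pi\,\frac{\lambda_{\max}(\Lambda)}{\operatorname{tr}\Lambda}. \tag{8}
$$

In particular, $\widetilde T(P_0)=t_0$.

**Part 2.** Besides the value of $T(P)$, the proof of Theorem 2 used two facts about the test:

- (i) if $\sigma_2^2\ge\frac\pi2\kappa^2$, then $T(Q_\varepsilon)\ge t_0+\gamma\varepsilon$ for some $\gamma>0$ and all $\varepsilon\in[0,\frac12]$;
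- (ii) under $Q_\varepsilon$, both $T_n-T(Q_\varepsilon)$ and $t_{\alpha,n}-t_0$ are $O_p(n^{-1/2})$, uniformly in $\varepsilon\in[0,\frac12]$.

It suffices to verify these for each variant.

*Fact (i) for $\widetilde T$.* Write $M=M(P)$, so that $t_0=1-M^2/s^2$ in this regime. Let $H=\sqrt{R^2M^2+c^2}$. Applying Lemma 3 conditionally on $R$ gives $G_{Q_\varepsilon}(b,c)\le\mathbb EH$, and so

$$
G_{Q_\varepsilon}(b,c)^2-c^2\le M^2\,\mathbb E[R^2]-\operatorname{Var}H.
$$

By Lemma 4 we may take $c\le C$, with $C$ independent of $\varepsilon$. The two values of $H$ then differ by at least $\delta=\sqrt{M^2+C^2}-\sqrt{M^2/4+C^2}>0$, so $\operatorname{Var}H\ge\delta^2\varepsilon/2$. Dividing by $\operatorname{tr}\Sigma_{Q_\varepsilon}=s^2\,\mathbb E[R^2]\le s^2$ gives $\widetilde T(Q_\varepsilon)\ge t_0+\delta^2\varepsilon/(2s^2)$.

*Fact (ii).* Lemmas 1 and 4 control the statistics and show that their exact quantiles under $P_0$ satisfy (3). It remains to treat the bootstrap critical value. Under $Q_\varepsilon$, uniformly in $\varepsilon$,

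$$
\overline X=O_p(n^{-1/2}),\qquad\widehat\Sigma=\mathbb E[R^2]\,\Sigma+O_p(n^{-1/2}).
$$

So $\widehat N=N(\overline X,\widehat\Sigma)$ lies in a fixed class $\mathcal Q_L$ with probability tending uniformly to one. On this event, Lemmas 1 and 4 place the bootstrap quantile within $O(n^{-1/2})$ of $T(\widehat N)$ or $\widetilde T(\widehat N)$, respectively.

The value $\widetilde T(\widehat N)$ is given by (8). The value $T(\widehat N)$ differs from it by $O(\|\overline X\|)$, because the two functionals agree on centered Gaussians and a translation by $\mu$ changes $M$ by at most $\|\mu\|$. The right side of (8) is locally Lipschitz in $\Lambda$ and unchanged when $\Lambda$ is rescaled. Hence $t_{\alpha,n}=t_0+O_p(n^{-1/2})$ uniformly in $\varepsilon$. $\square$

### B.1 Proof of Lemma 3

By scaling and symmetry, take $v=1$ and $m\ge0$. On $(0,\infty)$, the variable $|U|$ has density $f(y)\propto e^{-y^2/2}\cosh(my)$. Let $F$ be its distribution function, $\overline F=1-F$, and $h=f/\overline F$.

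We first show that $h$ is nondecreasing. We have $(\log h)'=\psi+h$, where $\psi(y)=f'(y)/f(y)=m\tanh(my)-y$. Only points with $\psi(y)<0$ need checking. Since $\psi$ is concave on $[0,\infty)$ and $\psi(0)=0$, at such a point $\psi(t)\le\psi(y)$ for all $t\ge y$. Thus

$$
f(y)=-\int_y^\infty\psi f\ge-\psi(y)\overline F(y),
$$

which says that $\psi(y)+h(y)\ge0$.

For $c>0$, the monotonicity of $h$ gives

$$
\int_c^\infty\overline F=\int_c^\infty\frac fh\le\frac{\overline F(c)}{h(c)}\qquad\text{and}\qquad F(c)=\int_0^ch\overline F<c\,h(c).
$$

By the symmetry of $U$, the function $G(c)=\mathbb E|U-c|$ equals $\mathbb E\max\{|U|,c\}=c+\int_c^\infty\overline F$. So $G'=F$, and

$$
G(c)G'(c)=cF(c)+F(c)\int_c^\infty\overline F<cF(c)+c\overline F(c)=c.
$$

Integrating gives $G(c)^2-G(0)^2<c^2$. $\square$

### B.2 Proof of Lemma 4

Let $U=b^T(X-\mu_Q)$, so that $\mathbb EU=0$ and $\mathbb EU^4\le16L$. For $c>0$,

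$$
G_Q(b,c)=c+2\,\mathbb E(U-c)_+\le c+32L/c^3.
$$

Hence $G_Q(b,c)^2-c^2\to0$ as $c\to\infty$, uniformly in $b$ and $Q\in\mathcal Q_L$. On the other hand, taking $b$ to be a leading eigenvector of $\Sigma_Q$ and using Hölder's inequality,

$$
B(Q)\ge(\mathbb E|U|)^2\ge\frac{(\mathbb EU^2)^3}{\mathbb EU^4}\ge\frac1{16d^3L^4}.
$$

This proves the first claim.

Now fix $\eta>0$. By the Markov and Chebyshev inequalities, there is $L'\ge L$ such that $\widehat Q\in\mathcal Q_{L'}$ with probability at least $1-\eta/2$, for all large $n$ and all $Q\in\mathcal Q_L$. On this event, the suprema defining $B(Q)$ and $B(\widehat Q)$ may both be restricted to $c\le C'$, where $C'$ is the constant for $L'$.

Apply (6) to the vectors $(X_i-\mu_Q,1)\in\mathbb R^{d+1}$ and the directions $(b,-c)/\sqrt{1+c^2}$. Replacing $\mu_Q$ by $\overline X$ costs at most $\|\overline X-\mu_Q\|$, so

$$
\sup_{\|b\|=1,\ 0\le c\le C'}\big|G_{\widehat Q}(b,c)-G_Q(b,c)\big|=O_p(n^{-1/2})
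$$

uniformly over $\mathcal Q_L$. Since $G_Q$ is uniformly bounded on this range, the same rate holds for $B(\widehat Q)-B(Q)$. It also holds for $\operatorname{tr}\widehat\Sigma-\operatorname{tr}\Sigma_Q$, and the second claim follows from (7). $\square$
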